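# Experts in a Markov Decision Process: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour studied finite MDPs with known, fixed dynamics and an arbitrary sequence of reward functions, each revealed in full after its round. They placed a slowly changing experts algorithm at every state. They showed that, if every policy contracts state distributions at a uniform rate, the regret against any stationary policy is bounded independently of the number of states. We give a short, self-contained proof of this theorem, for the same algorithm under the same assumptions, with slightly better constants. The proof uses one recursion and the Bellman equation. It compares the learner with itself one step later, which removes the usual step of showing that the learner tracks a moving stationary distribution.

## 1 Introduction

An experts algorithm is judged as though each decision were paid for at once. In a Markov decision process (MDP), part of the payment comes later, through the states to which the decision leads. When the rewards and the policy both keep changing, a regret analysis has to reconcile these two accounts.

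Even-Dar, Kakade and Mansour [2004, 2009] did so for uniformly mixing MDPs with known dynamics and fully observed rewards. Their algorithm runs a slowly changing experts algorithm at each state and feeds it the action values of the current policy. Its average regret is $O(\tau^2\sqrt{\log|A|/T}+\tau/T)$, where $\tau$ is the mixing time, $A$ is the action set and $T$ is the number of rounds.

Their proof first treats an idealized learner that always sits at the stationary distribution of its current policy. A *tracking lemma* then shows that the real learner stays near this moving target, by comparing the current policy with all earlier ones. The 2004 argument takes five lemmas and two intermediate theorems.

The later analyses known to us keep this plan. Neu et al. [2014] obtain tracking from a perturbation bound for stationary distributions, followed by a recursion for the tracking error. Guan et al. [2013] recover the algorithm from Poisson inequalities after a "stationarization" step. Zhao et al. [2022] pass to stationary occupancy measures and pay for the passage with a switching cost.

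Here we do without the idealized learner, the perturbation bound for stationary distributions and the tracking lemma. The Bellman equation writes the regret of a round exactly as the experts' regret plus $(\mu_{t+1}-\mu_t)h_t$, where $\mu_t$ is the learner's state distribution and $h_t$ is its current value function. The sequences $(\mu_{t+1})$ and $(\mu_t)$ are two runs of the same MDP under nearly equal policies. One elementary comparison of two runs therefore controls the extra term. The same comparison bounds the values and the effect of the initial state, so the proof needs no other mixing argument.

The ingredients are standard. The comparison of two runs is the usual contraction argument for perturbed Markov chains, and its one-step form appears in Even-Dar et al. [2004]. Averaging the Bellman equation over the competitor's stationary distribution is their performance difference calculation, which follows Kakade [2003]. Applying that equation along the learner's own trajectory is familiar for fixed rewards: Wei et al. [2020], for example, do so and then sum by parts, using the slow change of $h_t$. With adversarial rewards $h_t$ can jump in every round. Our contribution is to leave the difference on the distributions and bound it by a shift in time.

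We treat only the main theorem of Even-Dar et al. [2004], their Theorem 5, and not their separate hardness result for changing dynamics.

## 2 The Setting

The MDP has a finite state set $S$, a finite action set $A$ and an initial distribution $d_1$. Action $a$ in state $s$ leads to a next state drawn from a known distribution $P_{sa}$. The rewards $r_1,\dots,r_T:S\times A\to[0,1]$ form an arbitrary fixed sequence.

A policy $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ over actions. In round $t$, an algorithm $\mathcal A$ computes a policy $\pi_t$ from $r_1,\dots,r_{t-1}$, plays $a_t\sim\pi_t(\cdot|s_t)$, and then sees all of $r_t$. Its return is
$$
V(\mathcal A)=\frac1T\,\mathbb E\Big[\sum_{t=1}^T r_t(s_t,a_t)\Big],\qquad s_1\sim d_1 .
$$
We write $V(\pi)$ for the return of playing $\pi$ in every round.

## 3 The MDP Experts Algorithm

### 3.1 Preliminaries

Distributions over states are row vectors and functions of the state are column vectors, so $pf$ is the mean of $f$ under $p$. For policies $\pi,\pi'$ and a function $g$ on $S\times A$, put
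$$
P^\pi(s,\cdot)=\sum_a\pi(a|s)P_{sa},\qquad g^\pi(s)=\sum_a\pi(a|s)g(s,a),
$$
$$
\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .
$$

**Assumption 1 (Mixing).** *There is a $\tau\ge1$ such that, for every policy $\pi$ and all distributions $p,p'$,*
$$
\|pP^\pi-p'P^\pi\|_1\le e^{-1/\tau}\|p-p'\|_1 .
$$

In particular, each policy has a unique stationary distribution $d_\pi=d_\pi P^\pi$. Set $H=\tau+1$. Since $e^{1/\tau}\ge1+1/\tau$, the contraction factor is at most $1-1/H$.

The following lemma contains the only recursion in the proof.

**Lemma 2 (Two runs).** *Let $\sigma_t,\sigma'_t$ be policies, and let the distributions $p_t,p'_t$ satisfy $p_{t+1}=p_tP^{\sigma_t}$ and $p'_{t+1}=p'_tP^{\sigma'_t}$. Then for every $n\ge1$,*
$$
\sum_{t=1}^n\|p_t-p'_t\|_1\le H\Big(\|p_1-p'_1\|_1+\sum_{t=1}^{n-1}\|\sigma_t-\sigma'_t\|\Big).\tag{1}
$$
*If $\sigma_t=\sigma'_t$ for all $t$, then for any functions $f_t:S\to[0,1]$,*
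$$
\sum_{t=1}^n|(p_t-p'_t)f_t|\le\frac H2\|p_1-p'_1\|_1\le H.\tag{2}
$$

**Proof.** We have
$$
p_{t+1}-p'_{t+1}=(p_t-p'_t)P^{\sigma_t}+\sum_{s,a}p'_t(s)\big(\sigma_t(a|s)-\sigma'_t(a|s)\big)P_{sa},
$$
and hence
$$
\|p_{t+1}-p'_{t+1}\|_1\le(1-1/H)\|p_t-p'_t\|_1+\|\sigma_t-\sigma'_t\| .
$$
Let $X$ be the left side of (1). Summing over $t<n$ gives
$$
X-\|p_1-p'_1\|_1\le(1-1/H)X+\sum_{t<n}\|\sigma_t-\sigma'_t\|,
$$
which rearranges to (1). Then (2) follows because $|(p_t-p'_t)f_t|=|(p_t-p'_t)(f_t-\tfrac12)|\le\tfrac12\|p_t-p'_t\|_1$. $\square$

For a policy $\pi$ and a reward function $r:S\times A\to[0,1]$, the average reward, the state values and the action values are
$$
\eta=d_\pi r^\pi,\qquad h=\sum_{k\ge0}\big((P^\pi)^kr^\pi-\eta\big),\qquad Q(s,a)=r(s,a)-\eta+P_{sa}h.\tag{3}
$$
Thus $Q(s,a)$ is the usual sum of expected rewards in excess of $\eta$, when one plays $a$ in $s$ and follows $\pi$ afterwards. Splitting off the term $k=0$ of the series gives the Bellman equation $Q^\pi=h$.

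**Lemma 3.** *The series in (3) converges absolutely, $|Q(s,a)|\le3\tau$ for all $s,a$, and for all distributions $p,p'$,*
$$
|(p-p')h|\le\frac H2\|p-p'\|_1.\tag{4}
$$

**Proof.** By stationarity, the $k$th term of $ph$ is $(p-d_\pi)(P^\pi)^kr^\pi$. Apply (2), with $f_t=r^\pi$, to the runs of $\pi$ from $p$ and from $d_\pi$. This gives absolute convergence and $|ph|\le H$ for every distribution $p$. Taking $p=P_{sa}$ yields $|Q(s,a)|\le1+H\le3\tau$. Applying (2) to the runs of $\pi$ from $p$ and from $p'$ gives (4). $\square$

### 3.2 The Algorithm

The algorithm uses the black box of Even-Dar et al. [2004]. Since rewards are maximized, we state its guarantee for gains rather than losses.

**Assumption 4 (Black Box Experts).** *For any gains $c_1,\dots,c_T:A\to[-M,M]$, the experts algorithm chooses distributions $q_t$ over $A$, each determined by $c_1,\dots,c_{t-1}$, such that for every action $a$,*
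$$
\sum_{t=1}^T\big(c_t(a)-\mathbb E_{b\sim q_t}[c_t(b)]\big)\le M\sqrt{T\log|A|},
$$
*and $\|q_{t+1}-q_t\|_1\le\sqrt{\log|A|/t}$ for every $t<T$.*

The *MDP experts algorithm* keeps one copy of the black box at each state $s$ and takes $\pi_t(\cdot|s)$ to be that copy's current distribution. Let $\eta_t,h_t,Q_t$ be the quantities (3) for the policy $\pi_t$ and the reward $r_t$. After round $t$, the copy at $s$ receives the gain $Q_t(s,\cdot)$.

By Lemma 3 we may take $M=3\tau$. Averaging the regret guarantee over $a\sim\pi(\cdot|s)$ gives, for every policy $\pi$ and state $s$,
$$
\sum_{t=1}^T\big(Q_t^\pi(s)-Q_t^{\pi_t}(s)\big)\le3\tau\sqrt{T\log|A|}.\tag{5}
$$
Since $\sum_{t<T}t^{-1/2}\le2\sqrt T$, the slow change guarantee gives
$$
\sum_{t=1}^{T-1}\|\pi_{t+1}-\pi_t\|\le2\sqrt{T\log|A|}.\tag{6}
$$

**Theorem 5.** *Under Assumptions 1 and 4, the MDP experts algorithm $\mathcal A$ satisfies, for all rewards $r_1,\dots,r_T:S\times A\to[0,1]$ and every stationary policy $\pi$,*
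$$
V(\mathcal A)\ge V(\pi)-(\tau+1)^2\sqrt{\frac{\log|A|}{T}}-3\tau\sqrt{\frac{\log|A|}{T}}-\frac{2(\tau+1)}{T}.
$$

As $\tau+1\le2\tau$, the three coefficients are at most $4\tau^2$, $3\tau$ and $4\tau$. The theorem therefore implies the original bound, whose coefficients are $8\tau^2$, $3\tau$ and $4\tau$.

### 3.3 The Analysis

The proof of Theorem 5 has three steps. We change the initial distributions, compute the regret of one round exactly, and sum over the rounds.

**A Stationary Start:** The policies $\pi_t$ do not depend on the states visited, so we may run the same sequence from any initial distribution. Define
$$
\mu_1=d_{\pi_1},\qquad\mu_{t+1}=\mu_tP^{\pi_t},
$$
and note that $\mu_2=\mu_1$. Likewise, run the competitor $\pi$ from $d_\pi$. By (2), each of these two changes of initial distribution alters the total expected reward by at most $H$. Hence
$$
T\big(V(\pi)-V(\mathcal A)\big)\le2H+\sum_{t=1}^T\big(d_\pi r_t^\pi-\mu_tr_t^{\pi_t}\big).\tag{7}
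$$

**The Regret of One Round:** Average the equation $Q_t(s,a)=r_t(s,a)-\eta_t+P_{sa}h_t$ first over the competitor's state and action, and then over the learner's. Since $d_\pi P^\pi=d_\pi$ and $\mu_tP^{\pi_t}=\mu_{t+1}$, we get
$$
\begin{aligned}
d_\pi Q_t^\pi&=d_\pi r_t^\pi-\eta_t+d_\pi h_t,\\
\mu_tQ_t^{\pi_t}&=\mu_tr_t^{\pi_t}-\eta_t+\mu_{t+1}h_t .
\end{aligned}
$$
Subtract and use $Q_t^{\pi_t}=h_t$. The average reward $\eta_t$ cancels, leaving
$$
d_\pi r_t^\pi-\mu_tr_t^{\pi_t}=d_\pi\big(Q_t^\pi-Q_t^{\pi_t}\big)+(\mu_{t+1}-\mu_t)h_t.\tag{8}
$$

**Summing Over the Rounds:** The distribution $d_\pi$ does not depend on $t$. So by (5), the first term on the right of (8) sums to at most $3\tau\sqrt{T\log|A|}$.

For the second term, observe that $p_t=\mu_{t+1}$ is a run under the policies $\sigma_t=\pi_{t+1}$, and $p'_t=\mu_t$ is a run under $\sigma'_t=\pi_t$. The two runs have the same start, because $\mu_2=\mu_1$. Applying (4), (1) and (6) in turn,
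$$
\sum_{t=1}^T(\mu_{t+1}-\mu_t)h_t\le\frac H2\sum_{t=1}^T\|\mu_{t+1}-\mu_t\|_1\le\frac{H^2}2\sum_{t=1}^{T-1}\|\pi_{t+1}-\pi_t\|\le H^2\sqrt{T\log|A|}.
$$
Substituting both bounds into (7) gives
$$
T\big(V(\pi)-V(\mathcal A)\big)\le2H+(3\tau+H^2)\sqrt{T\log|A|}.
$$
Dividing by $T$ proves Theorem 5. $\square$

**Remark.** The theorem also holds if Assumption 4 is available only for losses in $[0,M]$. By (3) and (4), $|Q_t(s,a)-Q_t(s,b)|\le1+H\le3\tau$. The copy at $s$ can therefore be fed the loss $\max_bQ_t(s,b)-Q_t(s,\cdot)$, which lies in $[0,3\tau]$. This again gives (5) and (6), the only guarantees of the black box that the analysis uses.
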